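# Imaginary-time crystals in quantum Hopfield networks: metastable states beyond the static approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pattern recall in the quantum Hopfield model is usually described under the static approximation, in which the overlaps do not depend on imaginary time. We prove that this approximation misses long-lived states of the quantum Monte Carlo process, even for the plain Hebb rule with six random patterns. For every sufficiently small transverse field $\Gamma>0$ and all sufficiently large inverse temperatures $\beta$, the action has exponentially many (in $\beta$) inequivalent non-constant local minima. A reversible simulation that updates one neuron at a time, started near one of them, is trapped for a time exponential in the number $N$ of neurons. This holds for all large Trotter numbers and persists at a small extensive load depending on $\beta$ and $\Gamma$. For positive semidefinite connections, such minima never occur with two patterns. With three patterns we give a network whose static free energy has a single local minimum, but whose worst-case mixing time is exponential in $N$. Finally, for one asymmetric two-pattern network, a stable fixed point of the static flow is shown to be linearly unstable in the exact flow.

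## 1. Introduction

The attractors of the Hopfield model [1] with finitely many patterns have long been understood. Amit, Gutfreund and Sompolinsky [2] found that spurious mixtures of the patterns are stable along with the patterns themselves, and Coolen and Ruijgrok [3] derived the flow of the overlaps under thermal noise.

Quantum noise is introduced by a transverse field [4]. After the Suzuki–Trotter decomposition, each overlap becomes a function of imaginary time. Inoue [5] studied recall through the Glauber dynamics of the decomposed system. He obtained closed flow equations by assuming local equilibrium and making the *static approximation*, namely that the overlaps are the same on all Trotter slices.

There is considerable evidence for this approximation. With finitely many order parameters it gives the equilibrium free energy [7, 8]. Nishimori and Nonomura [4] tested uniform solutions against slice-dependent perturbations. For the ferromagnet, whose Monte Carlo dynamics was studied in [6, 9, 10], simulations support it [6] and no bifurcation away from the uniform state was found [10]. Even the replica solution of Okajima and Kabashima [11], which keeps the time dependence of the correlations, has a constant overlap. These works concern global minima, the neighbourhood of uniform states, or a single order parameter. They do not decide whether the static theory lists all the stable states of the simulation.

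In this paper we show that it does not. For the plain Hebb rule at weak field and low temperature, we construct stable states in which the network passes through a cyclic sequence of mixture states along imaginary time (Theorem 1). Following Wilczek [12], we call them *imaginary-time crystals*. For positive semidefinite connections, crystals need at least three patterns (Theorem 2). With three, they can cause exponentially slow mixing in a network that has no static metastable state (Theorem 3). Asymmetric connections can destabilize a static attractor already with two patterns (Theorem 4).

The closest earlier work is that of Hastings and Freedman [15], who argued, for specially designed Hamiltonians and gadgets, that winding world lines obstruct quantum Monte Carlo. The idea of Theorem 3 comes from their tilted circle. Andriyash and Amin [16] found a related obstruction for frustrated rings by perturbation theory and simulation. In Theorem 1, by contrast, the connections are not designed, and stability comes from a repulsion between tunnelling events. Order in imaginary time has also been studied for bath-induced retarded interactions [13], and for fermions, where periodic stationary points were shown to lie above the static ones [14]. Our reduction to the positions of the tunnelling events follows the theory of interacting fronts [17, 18].

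Sections 2 and 3 define the model and the simulation, and show that local minima of the action trap the simulation. Section 4 constructs the crystals. Section 5 treats two and three patterns, and section 6 treats asymmetric connections. Section 7 is a summary.

## 2. The Hopfield model

### 2.1. The quantum system

Neuron $i$ carries a vector $\xi_i\in\{\pm1\}^p$ of independent unbiased pattern bits. We write $\mathbb E$ for the average over one such vector $\xi$. The connections are $J_{ij}=N^{-1}\xi_i\cdot A\xi_j$.

Until section 6 we assume that $A=R^TR$ for a real $d\times p$ matrix $R$, and we put $y_i=R\xi_i$ and $y=R\xi$. Allowing external fields $b\cdot y_i$ with $b\in\mathbb R^d$, the Hamiltonian is, up to a constant,

$$H=-\frac N2\Big|b+\frac1N\sum_iy_i\sigma_i^z\Big|^2-\Gamma\sum_i\sigma_i^x,\qquad \Gamma>0. \tag{1}$$

The *plain Hebb rule* is the case $R=I$, $b=0$.

### 2.2. The static flow

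Put $E(h)=\sqrt{h^2+\Gamma^2}$ and $\mu(h)=h\tanh(\beta E(h))/E(h)$. In the variable $m=b+R\times(\text{overlap vector})$, the flow of [5] is $dm/dt=-m+b+\mathbb E[y\,\mu(y\cdot m)]=-\nabla f(m)$. Here

$$f(m)=\tfrac12|m|^2-b\cdot m-\beta^{-1}\mathbb E\log2\cosh\beta E(y\cdot m) \tag{2}$$

is the static free energy.

## 3. Quantum Monte Carlo method

### 3.1. World lines and the action

A world line is a function $\sigma:\mathbb T\to\{\pm1\}$ on $\mathbb T=\mathbb R/\beta\mathbb Z$ with a finite number $\#\sigma$ of jumps. For Trotter number $M$ it is constant on $M$ equal arcs and has weight

$$\nu_M(\sigma)=\cosh^M(\beta\Gamma/M)\tanh^{\#\sigma}(\beta\Gamma/M).$$

This is an Ising ring with coupling $B=\frac12\log\coth(\beta\Gamma/M)$. As $M\to\infty$, the measures $\nu_M$ converge weakly on $L^2(\mathbb T)$ to the measure $\nu_\infty$ that gives each jump the weight $\Gamma\,d\tau$. The simulation samples [21]

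$$\pi(d\sigma)\propto e^{N\|m^N\|^2/2}\prod_i\nu_M(d\sigma_i),\qquad m^N=b+\frac1N\sum_iy_i\sigma_i, \tag{3}$$

where $\|\cdot\|$ is the $L^2$ norm.

A *local simulation* is a Markov chain, reversible for $\pi$, that changes at most one world line per step. Examples are single-site Glauber dynamics, cluster flips along imaginary time, and resampling of a whole world line.

For $h\in L^2(\mathbb T)$ let $Z[h]=\int e^{\int h\sigma}d\nu_\infty$. Equivalently, $Z[h]=\operatorname{tr}U(\beta,0)$, where $U$ is the propagator of $\partial_\tau U=(h(\tau)\sigma^z+\Gamma\sigma^x)U$. Write $\langle\cdot\rangle_h$ for the corresponding average and $C_h$ for the covariance operator of $\sigma$. For $m\in L^2(\mathbb T;\mathbb R^d)$ define

$$S(m)=\int\big(\tfrac12|m|^2-b\cdot m\big)d\tau-\mathbb E\log Z[y\cdot m],\qquad \Phi(m)=b+\mathbb E\big[y\langle\sigma\rangle_{y\cdot m}\big]. \tag{4}$$

On constant paths $S=\beta f$. In general $\nabla S=m-\Phi(m)$ and $D\Phi=\mathbb E[yy^T\otimes C_{y\cdot m}]\ge0$. The Hessian of $S$ is therefore at most the identity, and

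$$S\big(m+\theta(\Phi(m)-m)\big)\le S(m)-\tfrac\theta2\|\Phi(m)-m\|^2,\qquad 0\le\theta\le1. \tag{5}$$

By dominated convergence, $\Phi$ maps weakly convergent sequences to strongly convergent ones. The propagator formula shows that $\Phi(m)$ is continuous in $\tau$, and is $C^1$ when $m$ is continuous.

### 3.2. Wells and traps

A *well* is a nonempty compact set $W\subset L^2$ such that $S$ has a constant value $S(W)$ on $W$ and is strictly larger on the rest of some neighbourhood of $W$. Its points are local minima, hence fixed points of $\Phi$. A *crystal* is a well that contains no constant path.

We call $W$ a *trap* if for every $\delta>0$ there are $c>0$ and $M_0$ with the following property. For any choice of $M=M(N)\in[M_0,\infty]$, with probability tending to one over the patterns, there is a set $D$ of configurations on which $\operatorname{dist}(m^N,W)<\delta$, such that every local simulation started from $\pi(\cdot\,|D)$ satisfies

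$$\Pr(\text{leave }D\text{ within }k\text{ steps})\le k\,e^{-cN}. \tag{6}$$

**Proposition 1.** *For fixed $p,R,b,\beta,\Gamma$, every well is a trap.*

*Proof.* Let $\omega$ be the unnormalized measure in (3). For any path $g$, completing the square gives

$$\omega(d\sigma)=\exp\Big\{-N\big(S(g)+o(1)\big)+\tfrac N2\|m^N-g\|^2\Big\}P_g(d\sigma). \tag{7}$$

Under $P_g$ the world lines are independent, in the fields $y_i\cdot g$. The term $o(1)$ does not depend on $\sigma$, and vanishes in probability as $\min(N,M)\to\infty$. Only finitely many $g$ will be used.

Let $X$ be the list, over $\eta\in\{\pm1\}^p$, of the sums $N^{-1}\sum_{i:\xi_i=\eta}(\sigma_i,\sigma_i\otimes\sigma_i)$. It is an average of $N$ bounded vectors in a Hilbert space, and $m^N$ is a continuous affine function of it. Its $P_g$-mean converges to a point $X_g$, which is continuous in $g$ and corresponds to $m^N=\Phi(g)$. By Hoeffding's inequality in Hilbert space [22], there is $c_1>0$ such that for fixed $r>0$ and large $N,M$,

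$$P_g(\|X-X_g\|\ge r)\le2e^{-c_1r^2N}. \tag{8}$$

Let $D$ be the event that $X$ is within distance $2r$ of $\{X_g:g\in W\}$. Let $\partial D$ be the part of $D$ where this distance is at least $r$. For small $r$, the path $m^N$ lies on $D$ in a closed neighbourhood $V$ of $W$, of radius less than $\delta$, with $S>S(W)$ on $V\setminus W$. By (7) and (8) with $g\in W$,

$$\omega(D)\ge e^{-N(S(W)+o(1))}.$$

We bound $\omega(\partial D)$ in three parts.

First, $\int e^{\#\sigma}d\nu_M$ is bounded in $M$. Configurations with more than $KN$ jumps therefore have weight at most $e^{(C-K)N}$, which is negligible for large $K$. For all other configurations $m^N$ is bounded and has bounded variation, so it lies in a fixed compact set $\mathcal K\subset L^2$.

Second, cover $W$ by finitely many open balls of radius $\sqrt{c_1}\,r$ centred in $W$. By (7) and (8), the part of $\partial D$ with $m^N$ in one of them has weight at most $e^{-N(S(W)+c_1r^2/2-o(1))}$.

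Third, the remainder of $\mathcal K\cap V$ is compact, so $S\ge S(W)+c_2$ there for some $c_2>0$. Cover it by finitely many balls of radius $\sqrt{c_2}$ centred in it. By (7), each has weight at most $e^{-N(S(W)+c_2/2-o(1))}$.

Hence, for some $c>0$,

$$\omega(\partial D)\le e^{-cN}\omega(D). \tag{9}$$

One step changes $X$ by $O(1/N)$, so the chain visits $\partial D$ before it leaves $D$. At every time its law is at most $\pi/\pi(D)$. A union bound gives (6). ∎

### 3.3. Cross-talk from further patterns

**Proposition 2.** *Let $W$ be a well for the plain Hebb rule with six patterns, and suppose that $\|\mathbb EC_{\xi\cdot g}\|\le3/5$ for all $g\in W$. For every $\delta>0$ there is $\alpha>0$ such that the trapping estimate (6) also holds for the plain Hebb rule with $6\le p\le\alpha N$ patterns. Here $m^N$ denotes the first six overlaps.*

*Proof.* Keep $\omega$ and $D$ from the preceding proof. The other patterns multiply $\omega$ by

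$$Y=\prod_{l>6}\exp\Big\{\frac1{2N}\Big\|\sum_i\xi_i^l\sigma_i\Big\|^2\Big\}\ge1.$$

For a configuration in $D$, choose $g$ from a fixed finite subset of $W$ with $\|X-X_g\|\le3r$. Put $\zeta_i=\sigma_i-\langle\sigma\rangle_{\xi_i\cdot g}$, where $\xi_i$ stands for the first six bits. The operator $Q=N^{-1}\sum_i\zeta_i\otimes\zeta_i$ is within $O(r)+o(1)$ of $\mathbb EC_{\xi\cdot g}$. Thus $\|Q\|\le2/3$ for small $r$, and $\operatorname{tr}Q\le4\beta$.

The inequality $\|u+v\|^2\le\frac54\|u\|^2+5\|v\|^2$ and the Cauchy–Schwarz inequality give

$$Y\le e^{160\beta\Theta}\prod_{l>6}\exp\Big\{\frac5{8N}\Big\|\sum_i\xi_i^l\zeta_i\Big\|^2\Big\},\qquad \Theta=\frac1N\sum_{l>6}\sum_{\eta\in\{\pm1\}^6}\Big(\sum_{i:\xi_i=\eta}\xi_i^l\Big)^2.$$

The variable $\Theta$ does not depend on the configuration. Its mean is at most $p$ and its variance at most $2p$, so $\Theta\le2\alpha N$ with probability tending to one.

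By Gaussian linearization and $\cosh x\le e^{x^2/2}$, each factor of the product has mean at most $\det(1-\frac54Q)^{-1/2}\le e^{15\beta}$. Markov's inequality now gives

$$\int_{\partial D}Y\,d\omega\le Ne^{335\alpha\beta N}\omega(\partial D)$$

with probability tending to one. Since $Y\ge1$, the bound (9) survives for small $\alpha$, with $c/2$ in place of $c$. ∎

## 4. Derivation of the crystal states

In this section we use the plain Hebb rule and put

$$a=\tfrac38,\qquad\kappa=2a,\qquad L=\tfrac83\log(1/\Gamma),\qquad\text{so that } e^{-\kappa L}=\Gamma^2.$$

**Theorem 1.** *There is an absolute constant $\Gamma_0>0$ such that the following holds for $0<\Gamma<\Gamma_0$ and $\beta\ge L^2$. The action for six patterns has at least $e^{\beta/(2L)}$ pairwise disjoint crystals, each closed under translations of imaginary time. Each is a trap. For every $\delta>0$ there is $\alpha(\beta,\Gamma,\delta)>0$ such that (6) persists for $6\le p\le\alpha N$ patterns.*

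All implied constants in this section are absolute. In particular they do not depend on $\beta$. The symbol $o(1)$ refers to $\Gamma\to0$, and $\tilde O(\Gamma^2)$ means $O(L^k\Gamma^2)$ for some absolute $k$.

### 4.1. Itineraries of mixture states

Since $\beta\ge L^2$, there is an even integer $n$ with $|\beta/n-L|\le1$. An *itinerary* is an $n$-periodic walk $(v_j)$ on the cube $\{\pm1\}^6$ in which any three consecutive steps are along different axes. Write $v_j=v_{j-1}-2u_j$, where $u_j$ is a signed unit vector, and put

$$x_j=\tfrac12(v_{j-1}+v_j),\qquad d_j=x_{j-1}-x_j=u_{j-1}+u_j.$$

Then

$$|d_j|^2=2,\qquad d_j\cdot d_{j+1}=1. \tag{10}$$

The vector $x_j$ has five entries $\pm1$ and one zero. Thus $\operatorname{sgn}(\xi\cdot x_j)$ is a mixture of five patterns, with overlap $\mathbb E[\xi\operatorname{sgn}(\xi\cdot x_j)]=ax_j$.

We have $x_{j-1}=w_j+u_j$ and $x_j=w_j-u_{j-1}$, where $w_j$ has entries $\pm1$ on the four remaining axes. The neurons that change sign between these two mixtures are therefore those with $\xi\in\pm\Omega_j$, where

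$$\Omega_j=\{\xi:\ \xi\cdot w_j=0,\ \xi\cdot u_{j-1}=\xi\cdot u_j=1\}.$$

This set has six elements, and direct counting gives

$$\Pr(\Omega_j)=\tfrac a4,\qquad\mathbb E[\xi\,|\,\Omega_j]=d_j,\qquad\Sigma_j:=\mathbb E[\xi\xi^T|\,\Omega_j]=d_jd_j^T+\tfrac43\mathsf P_j. \tag{11}$$

Here $\mathsf P_j$ projects onto the vectors supported on those four axes and orthogonal to $w_j$.

For $\xi\in\Omega_j$ we have $\xi\cdot x_j=-1$ and $\xi\cdot d_{j+1}\in\{0,2\}$, so $\xi\cdot x_{j+1}<0$. Hence *no neuron changes sign at two consecutive transitions*.

Place transition $j$ at time $t_j$, with $t_{j+n}=t_j+\beta$ and with gaps $\ell_j=t_{j+1}-t_j\in(L-3,L+3)$. Put $F(\tau)=(1+e^{-\kappa\tau})^{-1}$ and define the trial path

$$m^t(\tau)=a\Big[x_j+\sum_{k\le j}d_kF(t_k-\tau)-\sum_{k>j}d_kF(\tau-t_k)\Big].$$

This expression is independent of $j$ and is $\beta$-periodic. On $[t_j,t_{j+1}]$,

$$m^t(\tau)=a\big[x_j+d_jF(t_j-\tau)-d_{j+1}F(\tau-t_{j+1})\big]+O(\Gamma^2). \tag{12}$$

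The midpoints $c_j=(t_j+t_{j+1})/2$ divide $\mathbb T$ into cells $I_j=[c_{j-1},c_j]$. We put $\|v\|_*=\max_j\|v\|_{L^2(I_j)}$ and call $\{m:\|m-m^t\|_*\le\Gamma\}$ the *tube*.

### 4.2. The effective single-neuron problem

Fix $\xi$ and a path $m$ in the tube. Put $h=\xi\cdot m$, and let $s(\tau)=\operatorname{sgn}(\xi\cdot x_j)$ on $[t_j,t_{j+1})$. A world line is *right* at $\tau$ if $\sigma(\tau)=s(\tau)$, and *wrong* otherwise.

Let $K$ be the operator on $L^2(\mathbb R)$ with kernel $F(\min(\tau,\tau'))-F(\tau)F(\tau')$. Let $K_j$ be its translate by $t_j$, compressed to $L^2(I_j)$.

**Lemma 1.** *Put $\rho=L\Gamma^2+\sqrt L\,\|m-m^t\|_*$.*

*(i) If $\xi\in\pm\Omega_j$ and $\tau\in[t_{j-1},t_{j+1}]$, the probability of being wrong at $\tau$ is $F(-|\tau-t_j|)+O(\rho)$. Outside these intervals it is $O(\rho)$. Consequently $\|\Phi(m)-m^t\|_\infty=O(\rho)$.*

*(ii) In the operator norms for both $\|\cdot\|$ and $\|\cdot\|_*$,*

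$$C_h=\bigoplus_{j:\,\xi\in\pm\Omega_j}4K_j+o(1).$$

*Proof.* Call $t_j$ an *anchor* if $s$ does not jump there. Consecutive anchors bound a *window*. Since $s$ never jumps at consecutive transitions, a window is either one gap, or two gaps with a jump of $s$ between them.

By (12), $\int_\Lambda sh\ge a|\Lambda|-C$ for every subset $\Lambda$ of a window, and $\int|h|\le C$ on unit intervals. Divide all weights by $\exp\int sh$. A piece of world line that is wrong on $\Lambda$ then has weight

$$\Gamma^{\#\sigma}e^{-2\int_\Lambda sh}\le C\,\Gamma^{\#\sigma}e^{-\kappa|\Lambda|}. \tag{13}$$

Sum the right side over one gap. An interior wrong interval contributes a factor $O(L\Gamma^2)$. A wrong interval attached to one end contributes $O(\Gamma)$. Being wrong throughout contributes $e^{-\kappa\ell_j}=O(\Gamma^2)$. A gap with $e$ wrong ends thus has weight $O(\Gamma^e)$.

At a jump of $s$, the world line is wrong on exactly one side. So a window with $k\in\{0,1\}$ jumps of $s$ and $e$ wrong ends has weight $O(\Gamma^{k+e})$. A matching lower bound follows by placing the necessary jumps within distance one of the wrong ends and of the jump of $s$.

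Each anchor belongs to two windows. Given the values at all other anchors, it is therefore wrong with probability $O(\Gamma^2)$. Moreover, with probability $1-O(L\Gamma^2)$, a given window has right ends and exactly $k$ jumps.

On this event, for $\xi\in\Omega_j$, the jump time $T$ has density proportional to $\exp(2\int_{t_j}^Th)$ on $[t_{j-1},t_{j+1}]$. On that interval,

$$\xi\cdot m^t=a[1-2F(\tau-t_j)]+O\big(F(\tau-t_{j+1})+F(t_{j-1}-\tau)+\Gamma^2\big).$$

Since $(\log F')'=\kappa(1-2F)$, the density is proportional to

$$F'(T-t_j)\big[1+O\big(e^{\kappa(T-t_{j+1})}+e^{\kappa(t_{j-1}-T)}+\rho\big)\big].$$

Each exponential error, multiplied by $F'(T-t_j)$, is $O(\Gamma^2)$. The law of $T-t_j$ is thus within $O(\rho)$, in total variation, of the law with distribution function $F$. The case $\xi\in-\Omega_j$ is symmetric. This proves the probability estimates in (i). Averaging with (11) reproduces (12) and gives the estimate for $\Phi$.

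Outside the cells where $s$ jumps, the world line is wrong with probability $O(\sqrt L\,\Gamma)$. Different windows are independent given the anchors. Hence the kernel of $C_h$ differs from the kernel in (ii) by $O(\sqrt L\,\Gamma)$ pointwise.

For distant cells we use disagreement percolation [23]. If the single-site conditional laws of a Markov field vary by at most $\epsilon$ in total variation, the influence of a boundary condition on a set is at most the probability of an open path to that set in site percolation of density $\epsilon$. The anchors form such a field on a cycle, with $\epsilon=C\Gamma^2$. The covariance between cells at cyclic distance $q\ge6$ is therefore $O((C\Gamma^2)^{q/2-2})$. Summing the norms of the blocks gives a total error $O(L^{3/2}\Gamma)=o(1)$ in both operator norms. ∎

### 4.3. Stability of the transition profiles

The spectrum of $K$ is explicit. We have $\langle G',KG'\rangle=\operatorname{Var}G(T)$ when $T$ has distribution function $F$. In the uniform variable $z=F(\tau)$,

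$$\int G'(\tau)^2d\tau=\kappa\int_0^1z(1-z)(\partial_zG)^2dz.$$

The Legendre polynomials diagonalize both forms. Hence $\kappa K$ has the simple eigenvalues $1/(l(l+1))$, $l\ge1$, and its top eigenfunction is $F'$.

By (11) and Lemma 1(ii), throughout the tube,

$$D\Phi=\bigoplus_j\Sigma_j\otimes\kappa K_j+o(1),\qquad\|\mathbb EC_{\xi\cdot m}\|\le\tfrac12+o(1). \tag{14}$$

The nonzero eigenvalues of $\Sigma_j$ are $2$ and $4/3$. So $\Sigma_j\otimes\kappa K$ has the simple eigenvalue $1$, with eigenfunction $d_jF'$, and the rest of its spectrum lies in $[0,2/3]$. The eigenvalue $1$ describes a shift of the transition.

To remove these shifts, let $\varphi$ be $F'$ times a smooth even cutoff that equals one on $|\tau|\le L/8$ and vanishes for $|\tau|\ge L/4$. Normalize it so that the functions $\psi_j=d_j\varphi(\cdot-t_j)$ are orthonormal. Let $\Pi$ project onto their orthogonal complement $\mathcal X_t$. Then $\Pi\,D\Phi\,\Pi$ has norm at most $3/4$, for both $\|\cdot\|$ and $\|\cdot\|_*$.

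**Lemma 2.** *On the intersection of $\mathcal X_t$ with the tube, $S$ has a unique minimizer $m_t$. The map $t\mapsto m_t\in L^2$ is $C^1$, each $m_t$ is $C^1$ in $\tau$, and*

$$m_t=\Phi(m_t)+\sum_j\lambda_j\psi_j,\qquad\|m_t-m^t\|_\infty=\tilde O(\Gamma^2). \tag{15}$$

*Proof.* Near $t_j$, the leading part of $d_j\cdot m^t$ is the odd function $a[1-2F(\tau-t_j)]$. Since $\varphi$ is even and $\varphi\le CF'$, we obtain $\langle m^t,\psi_j\rangle=O(L\Gamma^2)$. By Lemma 1(i), both $\Pi m^t$ and $\Pi\Phi(\Pi m^t)$ are within $\tilde O(\Gamma^2)$ of $m^t$ in $\|\cdot\|_*$.

It follows that $\Pi\Phi$ maps the intersection into itself and contracts it by the factor $3/4$. Its fixed point satisfies $\|m_t-m^t\|_*=\tilde O(\Gamma^2)$. It is the unique minimizer, because the Hessian of $S$ along $\mathcal X_t$ is at least $1/4$.

Lemma 1(i) gives $\|\Phi(m_t)-m^t\|_\infty=\tilde O(\Gamma^2)$. Hence $\lambda_j=-\langle\Phi(m_t),\psi_j\rangle=\tilde O(\Gamma^2)$, which proves (15). Regularity in $\tau$ follows from (15) and section 3.1. Regularity in $t$ follows from the implicit function theorem, since $\Pi D\Phi$ has spectral radius at most $3/4$. ∎

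### 4.4. Repulsion between transitions

It remains to minimize $\mathcal R(t)=S(m_t)$. With $m=m_t$ and $h=\xi\cdot m$, define the *pressure*

$$P(\tau)=\mathbb E\,\frac{\operatorname{tr}\big[(h(\tau)\sigma^z+\Gamma\sigma^x)\,U(\tau+\beta,\tau)\big]}{Z[h]}-\tfrac12|m(\tau)|^2.$$

**Lemma 3.** *We have $\partial\mathcal R/\partial t_j=P(c_j)-P(c_{j-1})$ and*

$$P(c_j)=\tfrac52a^2+a^2\kappa\,\ell_je^{-\kappa\ell_j}+O(\Gamma^2). \tag{16}$$

The second term in (16) has order $L\Gamma^2$, so it dominates the error.

*Proof.* The derivative of $U(\tau+\beta,\tau)$ is its commutator with $h\sigma^z+\Gamma\sigma^x$, and this drops out of the trace. Thus

$$P'=m'\cdot(\Phi(m)-m)=-\sum_j\lambda_j\,\psi_j\cdot m'.$$

Differentiating the constraints $\langle m_t,\psi_k\rangle=0$ in $t_j$ gives

$$\frac{\partial\mathcal R}{\partial t_j}=\sum_k\lambda_k\Big\langle\psi_k,\frac{\partial m_t}{\partial t_j}\Big\rangle=\lambda_j\langle\psi_j',m\rangle=-\lambda_j\langle\psi_j,m'\rangle=\int_{I_j}P'\,d\tau.$$

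To prove (16), write $c=c_j$ and $\ell=\ell_j$. Write the normalized trace in $P(c)$ as $sh(c)+e_\xi$. Since $m(c)-ax_j=O(\Gamma)$,

$$\mathbb E[sh(c)]-\tfrac12|m(c)|^2=\tfrac52a^2-\tfrac12|m(c)-ax_j|^2=\tfrac52a^2+O(\Gamma^2).$$

To find $e_\xi$, condition on the ends of the window containing $c$. Propagate from the left end and from the right end to $c$. In the basis (right, wrong), the resulting vectors are proportional to $(1,r)$ and $(1,q)$, respectively. The conditional value of $e_\xi$ is

$$\frac{\Gamma(r+q)-2sh(c)\,rq}{1+rq}. \tag{17}$$

Apply (13) to half a gap, and use $e^{-\kappa\ell/2}=O(\Gamma)$. Propagation from a right value gives a ratio $O(\Gamma)$. Propagation from a wrong value gives a ratio $O(1)$, and so does propagation from any positive vector. Thus (17) is always bounded, and wrong ends contribute $O(\Gamma^2)$ to $e_\xi$. We may therefore assume that both ends are right.

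If $s$ jumps at neither $t_j$ nor $t_{j+1}$, then $r,q=O(\Gamma)$ and (17) is $O(\Gamma^2)$.

Suppose next that $\xi\in\Omega_j$. Then $t_{j+1}$ is an anchor, $q=O(\Gamma)$, and (17) equals

$$\frac{rq}{1+rq}\Big(\frac\Gamma q-2sh(c)\Big)+O(\Gamma^2). \tag{18}$$

The first factor is the conditional probability of being wrong at $c$. By Lemma 1(i) it is $e^{-\kappa\ell/2}+\tilde O(\Gamma^2)$.

Put $\Delta=\xi\cdot d_{j+1}\in\{0,2\}$. By (12) and (15), on $[c,t_{j+1}]$,

$$2sh(\tau)=\kappa\big[1-2F(t_j-\tau)+\Delta F(\tau-t_{j+1})\big]+\tilde O(\Gamma^2).$$

In particular $2sh(c)=\kappa+O(\Gamma)$. Up to a relative error $O(L\Gamma^2)$, the ratio $q$ is the weight of the paths that start wrong at $c$ and jump once before $t_{j+1}$. Therefore

$$\frac q\Gamma=(1+O(\Gamma))\int_0^{\ell/2}e^{-\kappa u}\big(1+e^{\kappa(u-\ell/2)}\big)^{-\Delta}du=\frac1\kappa-\frac{\Delta\ell}2e^{-\kappa\ell/2}+O(\Gamma).$$

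The last step uses $(1+z)^{-\Delta}=1-\Delta z+O(z^2)$ for $0\le z\le1$. Substitution in (18) yields

$$e_\xi=\tfrac12\kappa^2\Delta\,\ell e^{-\kappa\ell}+O(\Gamma^2).$$

By (10) and (11), the mean of $\Delta$ on $\Omega_j$ is $d_j\cdot d_{j+1}=1$. The set $\pm\Omega_j$ has probability $a/2$, so it contributes $\frac14a\kappa^2\ell e^{-\kappa\ell}$. Reversing time, the disjoint set $\pm\Omega_{j+1}$ contributes the same amount. The sum is $a^2\kappa\ell e^{-\kappa\ell}$. ∎

### 4.5. Proof of Theorem 1

Minimize $\mathcal R$ over the set $\{t:|\ell_j-\beta/n|\le1\text{ for all }j\}$, which is compact modulo $\beta$. Suppose that a minimizer has $\ell_j\ge\ell_k+1$ for some $j,k$. Then (16) gives $P(c_k)>P(c_j)$ for small $\Gamma$.

Shift $t_{k+1},\dots,t_j$ slightly to the right, with indices taken cyclically. This lengthens $\ell_k$, shortens $\ell_j$, and leaves the other gaps unchanged, so it respects the constraints. By Lemma 3 it changes $\mathcal R$ at the rate $P(c_j)-P(c_k)<0$, a contradiction. Hence all gaps of a minimizer differ by less than one. Their mean is $\beta/n$, so every minimizer is an interior point.

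Let $W$ be the set of paths $m_t$ with $t$ a minimizer. It is compact and closed under translations. For such $t$, the function $\theta\mapsto\langle m_t,d_j\varphi(\cdot-\theta)\rangle$ vanishes at $t_j$, with derivative $-2a\int\varphi F'+o(1)\ne0$. Every $m$ sufficiently close to $m_t$ in $L^2$ therefore lies in $\mathcal X_{t'}$, and in the corresponding tube, for some $t'$ close to $t$. Then

$$S(m)\ge\mathcal R(t')\ge\mathcal R(t),$$

with equality throughout only if $m\in W$. Thus $W$ is a well.

By (12) and (15), a path in $W$ passes within $o(1)$ of $ax_1,\dots,ax_n$ in this cyclic order, and stays away from all other five-pattern mixtures in between. So $W$ is a crystal, and it determines the sequence $(x_j)$ up to a cyclic shift.

To count the crystals, take a cyclic word of length $n/2$ in the six axes, with any three consecutive letters distinct. There are at least $4^{n/2-2}$ such words. Indeed, each of the first $n/2-2$ letters has at least four choices, and the last two can always be supplied. Starting at $(1,\dots,1)$ and reading the word twice gives an itinerary. This yields at least $2^{n-4}/n\ge e^{\beta/(2L)}$ disjoint crystals for small $\Gamma$.

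The trapping statements follow from Propositions 1 and 2 and from (14). ∎

## 5. Networks with few patterns

### 5.1. Two patterns

**Theorem 2.** *If $p\le2$ and $A$ is positive semidefinite, every local minimum of $S$ is constant, for all $b$ and all $\beta,\Gamma>0$.*

The argument is the one used for cooperative reaction–diffusion systems [19].

*Proof.* The vector $y$ takes the values $\pm y^{(1)},\pm y^{(2)}$, and we choose the signs so that $y^{(1)}\cdot y^{(2)}\ge0$. A local minimum $m$ is a $C^1$ fixed point of $\Phi$ with $\|D\Phi(m)\|\le1$. Translation invariance gives $m'=D\Phi(m)m'$. Hence the functions $k_i=y^{(i)}\cdot m'$ satisfy $k=\mathcal Tk$, where

$$(\mathcal Tk)_i=\tfrac12\sum_{j=1}^2\big(y^{(i)}\cdot y^{(j)}\big)\,C_{y^{(j)}\cdot m}\,k_j.$$

The operator $\mathcal T$ has the same nonzero spectrum as $D\Phi(m)$. Each covariance kernel is continuous and strictly positive, because the propagators have positive entries and positive determinant.

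Suppose that $y^{(1)}\cdot y^{(2)}>0$ and $k\ne0$. Then $k$ is an eigenfunction of a strictly positive kernel for its spectral radius. By the Perron–Frobenius theorem it has one sign, which contradicts $\int k_i=0$. If $y^{(1)}\cdot y^{(2)}=0$, the same argument applies to each component separately. Thus $k=0$, and $m'=D\Phi(m)m'=0$. ∎

### 5.2. Three patterns and a single static attractor

Take the centred Hebb rule $A=I-\frac13\mathbf 1\mathbf 1^T$ with $p=3$ and $d=2$. Then $y=0$ with probability $1/4$. Otherwise $y$ is uniform on a regular hexagon with $|y|^2=8/3$. Hence

$$\mathbb E(y\cdot m)^2=|m|^2,\qquad\mathbb E(y\cdot m)^4=2|m|^4. \tag{19}$$

**Theorem 3.** *There are $\eta,\varepsilon_0>0$ such that the following holds for this network when $0<\varepsilon<\varepsilon_0$, $\Gamma=1-\varepsilon$, $b=(\eta\varepsilon^{3/2},0)$ and $\beta\ge1/\varepsilon$.*

*(i) The static free energy has exactly one local minimum, and the static flow converges to it from almost every initial condition.*

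*(ii) The action has a crystal. There are $c>0$ and $M_0$, depending on $\varepsilon$ and $\beta$, such that for $M_0\le M\le\infty$, with probability tending to one, every local simulation has worst-case total-variation mixing time at least $e^{cN}$.*

*Proof.* **The static landscape.** By (2) and (19), as $\varepsilon\to0$,

$$\varepsilon^{-2}\big(f(\sqrt\varepsilon\,x)+\Gamma\big)\longrightarrow-\tfrac12|x|^2+\tfrac14|x|^4-\eta x_1 \tag{20}$$

in $C^2$ on bounded sets, uniformly in $\beta\ge1/\varepsilon$.

A critical point satisfies $m=b+\mathbb E[y\,\mu(y\cdot m)]$, so $|m|\le3$. For bounded $h$ we have $h\mu(h)\le h^2/\Gamma-ch^4$. Taking the scalar product with $m$ gives $c|m|^3\le|b|+2\varepsilon|m|$, and hence $|m|=O(\sqrt\varepsilon)$.

For small $\eta>0$, the limit in (20) has exactly three critical points: a minimum, a saddle and a maximum, all nondegenerate. For small $\varepsilon$ the same is true of $f$. The stable manifold theorem now gives (i). Denote the minimum point by $m_*$, and put $f_*=f(m_*)$.

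**A lower bound for the action.** Let $\|m\|_\infty\le3$ and $\lambda=1/144$. Define the smoothed path $u$ on $\mathbb T$ by $u-\lambda u''=m$. Then $\|u'\|_\infty\le3/\sqrt\lambda$. We claim that

$$S(m)\ge\int\big[f(u)+\tfrac\lambda2|u'|^2\big]d\tau. \tag{21}$$

By density we may assume that $m$ is smooth. Conjugating the propagator by $e^{\psi(\tau)\sigma^z}$, with $\psi$ periodic, preserves its trace. The new generator has symmetric part $(h+\psi')\sigma^z+\Gamma\cosh(2\psi)\sigma^x$.

Apply Hölder's inequality for Schatten norms to the time-ordered product. Then use $\|e^X\|\le\|e^{(X+X^T)/2}\|$, valid for real $X$ and every unitarily invariant norm [24, Theorem IX.3.1]. This gives

$$\log Z[h]\le\int\Psi\big((h+\psi')^2+\Gamma^2\sinh^22\psi\big)d\tau,\qquad\Psi(z)=\beta^{-1}\log2\cosh\beta\sqrt{\Gamma^2+z}.$$

For $h=y\cdot m$ choose $\psi=\lambda\,y\cdot u'$. Then $h+\psi'=y\cdot u$ and $|2\psi|\le1$. Since $0\le\Psi'\le1/(2\Gamma)$, the $\sinh$ term contributes at most $4\lambda^2|u'|^2\le\frac\lambda2|u'|^2$ after averaging over $\xi$. Finally, $\int\frac12|m|^2\ge\int(\frac12|u|^2+\lambda|u'|^2)$ and $\int b\cdot m=\int b\cdot u$. This proves (21).

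By (20), $f-f_*\ge\varepsilon^2/10$ on the disc $|u|\le\sqrt\varepsilon/2$. If $u$ vanishes somewhere, it either stays in this disc or runs from its centre to its boundary. In the second case we use $f-f_*+\frac\lambda2|u'|^2\ge\sqrt{2\lambda(f-f_*)}\,|u'|$. In both cases,

$$S(m)\ge\beta f_*+c_0\varepsilon^{3/2},\qquad c_0=\tfrac12\sqrt{\lambda/5}. \tag{22}$$

**An upper bound for a winding path.** For periodic Lipschitz $h$ with $|h|\le\Gamma$, we claim that

$$\log Z[h]\ge\int\Big[E(h)-\frac{h'^2}{4\Gamma^3}\Big]d\tau. \tag{23}$$

Write $h=E\cos2\theta$ and $\Gamma=E\sin2\theta$, so that $\theta\in[\pi/8,3\pi/8]$. Propagate the positive eigenvector of $U(\beta,0)$, and write the result as $\varrho(\cos\vartheta,\sin\vartheta)$. The angle $\vartheta$ is periodic. With $\gamma=\vartheta-\theta$,

$$(\log\varrho)'=E\cos2\gamma,\qquad\vartheta'=-E\sin2\gamma.$$

At the extrema of $\vartheta$ we have $\vartheta=\theta$. Hence $|\gamma|\le\pi/4$ and $\cos2\gamma\ge1-\sin^22\gamma$. Since $\int\gamma'\sin2\gamma=0$, we have $\int E\sin^22\gamma=-\int\theta'\sin2\gamma$. The Cauchy–Schwarz inequality then gives

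$$\int E\sin^22\gamma\le\int\frac{\theta'^2}E\le\int\frac{h'^2}{4\Gamma^3}.$$

Both eigenvalues of $U(\beta,0)$ are positive, so $Z[h]\ge\varrho(\beta)/\varrho(0)$. This proves (23).

Let $m$ start at $m_*$, rotate once about the origin at constant speed in time $\ell=(\eta\varepsilon)^{-1/2}\le\beta$, and then rest at $m_*$. By (20), $f-f_*\le3\eta\varepsilon^2$ on this circle. Using (23),

$$S(m)-\beta f_*\le3\eta\varepsilon^2\ell+C\varepsilon/\ell+e^{-2\beta\Gamma}\le C'\sqrt\eta\,\varepsilon^{3/2},$$

with $C'$ absolute. Fix $\eta$ so small that $C'\sqrt\eta<c_0$. Since $\|u-m\|_\infty\le\sqrt\lambda\,\|m'\|_\infty<|m_*|$, the smoothed path winds once about the origin.

**The crystal.** Let $\mathcal U$ be the set of paths with $\|m\|_\infty\le3$ and $S(m)<\beta f_*+c_0\varepsilon^{3/2}$ whose smoothed path has winding number one. We have just shown that $\mathcal U$ is nonempty. By (5) and (22), the winding number cannot change along the segment from $m\in\mathcal U$ to $\Phi(m)$. Hence $\Phi(\mathcal U)\subset\mathcal U$.

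Applying $\Phi$ to a minimizing sequence gives a minimizing sequence with a strongly convergent subsequence. By (22) its limit lies in $\mathcal U$. So the minimizers of $S$ on $\mathcal U$ form a nonempty set $W$. By (5) they are fixed points of $\Phi$, and $W$ is compact.

If $m$ is close to $W$ in $L^2$, then $\Phi(m)\in\mathcal U$. By (5), $S(m)\ge S(W)$, with equality only if $m\in W$. Thus $W$ is a crystal.

Take the set $D$ of Proposition 1, with $\delta$ so small that the smoothed $m^N$ winds once on $D$. Reversal of imaginary time preserves $\pi$ and reverses the winding, so $\pi(D)\le1/2$. By (6), a chain started from $\pi(\cdot\,|D)$ stays at total-variation distance more than $1/4$ from $\pi$ for all times below $e^{cN}/4$. ∎

## 6. Instability for asymmetric connections

We finally allow a non-symmetric matrix $A$, with $p=2$ and no external field. As in [5], with the standard normalization of $B$, the spin $\sigma_i(k)$ on slice $k$ flips at the rate

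$$\tfrac12\Big[1-\sigma_i(k)\tanh\Big(\tfrac\beta M\,\xi_i\cdot Am(k)+B\sigma_i(k-1)+B\sigma_i(k+1)\Big)\Big],$$

where $m(k)$ is the overlap vector on that slice.

Divide the neurons into the classes $\xi=\pm\eta_1$ and $\xi=\pm\eta_2$, with $\eta_1=(1,1)$ and $\eta_2=(1,-1)$, and absorb the signs into the world lines. Let $z_j(\tau)$ be the magnetization of class $j$. The two fields are $h=Gz$, where $G_{jl}=\frac12\eta_j\cdot A\eta_l$. Every real matrix $G$ arises in this way.

The static flow is $\dot z_j=-z_j+\mu(h_j)$. The exact flow, for fixed $M$ and $N\to\infty$, follows from the law of large numbers for density-dependent Markov chains [25]. It reads

$$\dot\rho_j=\rho_j\,\mathcal L[h_j]. \tag{24}$$

Here $\rho_j$ is the distribution of world lines in class $j$, and $\mathcal L[h]$ is the Glauber generator of one ring in the field $h$.

**Theorem 4.** *There is a real $2\times2$ matrix $A$ with the following property for $\Gamma=1$ and every sufficiently large $\beta$. The static flow has a linearly stable fixed point, but for every sufficiently large finite $M$ the corresponding slice-independent stationary solution of (24) is linearly unstable. The unstable mode has nonzero frequency in imaginary time.*

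The mechanism is Turing's [20], with imaginary time in the role of space.

*Proof.* Begin with the limit $\beta=\infty$. Take $h=(10,1)$, so that $E_1^2=101$ and $E_2^2=2$, where $E_j=E(h_j)$. Put

$$G=Q\begin{pmatrix}E_1^3&0\\0&E_2^3\end{pmatrix},\qquad Q=\begin{pmatrix}3/2&-1505/2\\1/1010&0\end{pmatrix}.$$

Then $z_j=h_j/E_j$ satisfies $Gz=h$. Since $\mu'(h_j)=E_j^{-3}$, the linearized static flow is conjugate to $Q-I$. This matrix has trace $-1/2$ and determinant $99/404$, so the fixed point is stable.

At a frequency $\omega\in(2\pi/\beta)\mathbb Z\setminus\{0\}$, the susceptibility of one world line is

$$\chi_j(\omega)=\frac{\tanh\beta E_j}{E_j\,(E_j^2+\omega^2/4)}.$$

As $\beta\to\infty$ and $\omega\to4$,

$$\det\big(I-G\operatorname{diag}\chi_j(\omega)\big)\longrightarrow1-\frac32\cdot\frac{101}{105}+\frac{301}{404}\cdot\frac{101}{105}\cdot\frac13<0. \tag{25}$$

The stable fixed point persists for large $\beta$, and the determinant remains negative at the allowed frequency nearest to $4$. The magnetization and susceptibilities of the Trotter ring converge as $M\to\infty$. For large $M$, the implicit function theorem therefore gives a nearby stationary solution of (24), made of Gibbs measures $\pi_j$ in constant fields, whose determinant is also negative.

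Write a perturbation as $\delta\rho_j=\pi_jg_j$, with $g_j$ of mean zero. The stationary generator $\mathcal L_j$ is reversible, and the Gibbs measure in any field is stationary for that field. Hence the linearized equation is

$$\dot g_j=\mathcal L_j\Big(g_j-\int\delta h_j\,\sigma\,d\tau\Big).$$

If $\delta h_j\propto e^{\zeta t}\cos\omega\tau$ on the slices, it is solved by $g_j=(\zeta-\mathcal L_j)^{-1}(-\mathcal L_j)\int\delta h_j\,\sigma\,d\tau$. By translation and reflection symmetry, the response is $\delta z_j=\chi_j(\omega,\zeta)\,\delta h_j$.

The function $\chi_j(\omega,\zeta)$ is real and continuous for $\zeta>0$. It tends to the equilibrium susceptibility as $\zeta\to0$, and to zero as $\zeta\to\infty$. Thus $\det(I-G\operatorname{diag}\chi_j(\omega,\zeta))$ passes from a negative value to $1$, and vanishes at some $\zeta>0$. A null vector solves $\delta h=G\,\delta z$ and gives an exponentially growing solution. ∎

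## 7. Summary

We have shown that the static approximation does not give all the stable states of quantum Monte Carlo dynamics in the quantum Hopfield model. For the plain Hebb rule with six patterns, at weak field and low temperature, the transitions between mixture states along an itinerary repel one another. They form exponentially many crystals in $\beta$, and each crystal traps local simulations for a time exponential in $N$. For positive semidefinite connections, three is the smallest number of patterns that allows a crystal. With three patterns, a unique minimum of the static free energy does not imply rapid mixing.

The scope of these results is limited in several ways. The crystals are metastable states of the simulation, and we claim nothing about Schrödinger dynamics. We have not shown that a run from a slice-independent cue reaches them. The constant $\Gamma_0$ has not been estimated, and Theorem 4 is a statement about linear stability. Whether the plain Hebb rule has crystals for $p=3,4,5$ remains open.
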